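# When do autoencoders work on singular data?

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder compresses data from a set $K\subseteq\mathbb R^n$ into a latent space $\mathbb R^\ell$ and then tries to reconstruct it. Kvalheim and Sontag proved that, for a compact $k$-dimensional manifold $K$, the choice $\ell=k$ allows arbitrarily accurate reconstruction outside a closed set of small measure that disconnects no component. They asked whether this extends in a "fully stratified" way to singular sets such as algebraic varieties. We answer this question for compact Whitney stratified sets carrying arbitrary finite Borel measures. Latent dimension $\max\{k,3\}$ always allows exact reconstruction outside a set that is small and relatively closed in each stratum and disconnects no connected union of strata. If this set must be closed in $K$, and the strata have dimensions between $s$ and $k$, then the latent dimension needed in the worst case is exactly $2k-s$, except for graphs, where it is $3$. We also show that the original conclusion holds, with "connected" strengthened to "contractible", whenever $K$ has local piecewise linear embeddings in the latent space.

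## 1 Introduction

High-dimensional data are often modeled as samples from a $k$-dimensional submanifold $K\subseteq\mathbb R^n$. Many natural data sets are singular, however. Low-rank matrices, steady states of reaction networks, and intersecting families of images all consist of smooth pieces joined along pieces of lower dimension.

An **autoencoder** is a pair of continuous maps, an **encoder** $F\colon\mathbb R^n\to\mathbb R^\ell$ and a **decoder** $G\colon\mathbb R^\ell\to\mathbb R^n$, intended to satisfy $G(F(x))\approx x$ on $K$. When $\ell=k$, topology usually prevents this from holding everywhere. Kvalheim and Sontag (2024, Thm 1) showed that the failure can be confined to a small set. Suppose $K$ is a finite disjoint union of compact smooth submanifolds with boundary, of dimension at most $k$. Then the error can be made arbitrarily small outside a closed set $K_0$ that has small volume in $K$ and in $\partial K$, avoids a given finite set, and disconnects no component. They later made the complement of $K_0$ in each component contractible (Kvalheim and Sontag, 2025, Thm 3).

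Their first paper ends with two questions. Can $K_0$ also be kept from disconnecting the boundary? And is there a version for stratified sets, in particular Whitney stratified sets, whose conclusions hold in every stratum?

Theorem 1 and the matching lower bounds of §4 answer both. We use the following terminology.

- Strata are always connected (see Appendix A.1), and $K_{\ge m}$ is the union of the strata of dimension at least $m$. It is open in $K$.
- A set $K_0$ is **relatively closed in** $A$ if $K_0\cap A$ is closed in $A$.
- $K$ is **locally embeddable in** $\mathbb R^\ell$ if, in some triangulation compatible with the strata, every closed stratum contains a point having a neighborhood in $K$ that embeds piecewise linearly (PL) in $\mathbb R^\ell$.
- $\mathcal F^{a,b}$ is any class of continuous maps $\mathbb R^a\to\mathbb R^b$, such as a class of neural networks, that approximates all continuous maps uniformly on compact sets.

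**Theorem 1.** Let $k,\ell,n\ge1$, and let $K\subseteq\mathbb R^n$ be a compact Whitney stratified set of dimension at most $k$. Let $\nu$ be any finite Borel measure on $K$, let $\delta>0$, and let $S\subseteq K$ be finite.

**(a)** If $K$ is locally embeddable in $\mathbb R^\ell$, there is a closed set $K_0\subseteq K$ such that $M\setminus K_0$ is contractible whenever $M$ is a component of $K$ or a closed stratum.

**(b)** If $\ell\ge\max\{k,3\}$, there is a set $K_0\subseteq K$, relatively closed in every stratum and in $K_{\ge 2k-\ell}$, such that $A\setminus K_0$ is path connected for every connected union $A$ of strata.

In both cases $K_0$ can be chosen with the following further properties. It is disjoint from $S$, it satisfies $\nu(K_0)<\delta$, and there are continuous maps $\tilde F\colon\mathbb R^n\to\mathbb R^\ell$, $\tilde G\colon\mathbb R^\ell\to\mathbb R^n$ with $\tilde G\circ\tilde F=\mathrm{id}$ on $K\setminus K_0$. Consequently, for every $\varepsilon>0$ some $F\in\mathcal F^{n,\ell}$ and $G\in\mathcal F^{\ell,n}$ satisfy
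$$\sup_{x\in K\setminus K_0}\|G(F(x))-x\|<\varepsilon. \tag{1}$$

Part (b) makes no assumption on the singularities. For $k\ge3$, a bottleneck of the intrinsic dimension already allows interpolation inside every stratum and between any two incident strata. Each additional latent coordinate makes the "good set" $K\setminus K_0$ open along the strata of one dimension lower. If all strata have dimension at least $s$, then $K_0$ is closed once $\ell\ge 2k-s$. None of these thresholds can be improved (§4).

**Remark 1.** Part (a) contains the theorem of Kvalheim and Sontag (2024). Stratify their $K$ by the components of its interior and boundary. A smooth triangulation makes each component a PL manifold with boundary (Munkres, 1966), so $K$ is locally embeddable in $\mathbb R^k$. Take $\nu$ to be the sum of the volume measures of $K$ and $\partial K$. Boundary components are closed strata, so each of them stays connected, which answers the first question. Corollary 1 gives this answer with smooth maps.

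**Remark 2.** The measure $\nu$ need not be absolutely continuous. It may have atoms or be carried by a fractal. Choosing a finite measure on each stratum and letting $\nu$ be their sum makes $K_0$ small in all strata at once.

**Remark 3.** It matters that $K_0$ does not depend on $\varepsilon$ and is relatively closed in the strata. A finite measure on $\mathbb R^n$ is carried, up to $\delta$, by a compact totally disconnected set, and such a set embeds in $\mathbb R$. Smallness of $K_0$ alone therefore says nothing about dimension.

Section 2 proves Theorem 1, and §3 gives examples. Section 4 contains the lower bounds and a converse to part (a). Section 5 discusses earlier work and open problems. The appendix states the standard results we use, labeled (S1)–(S3), (P1)–(P3) and (E1)–(E3).

## 2 Proof of Theorem 1

Call a homeomorphism of $K$ **stratified** if it maps each stratum onto itself. The proof separates measure from topology.

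First (Lemma 1), we show that a set with nonempty open intersection with each stratum can be stretched to almost full measure by a stratified homeomorphism. It therefore suffices to find a good set of the right shape, however thin. For part (a) this is a neighborhood of a tree (Lemma 2). For part (b) we embed a neighborhood of a graph in $K_{\ge2k-\ell}$, together with one disc in each remaining stratum (Lemma 3). We then make these pieces touch at finitely many points, first in $K$ (Lemma 4) and then in the latent space (Lemma 5).

We need a supply of stratified homeomorphisms. Let $X$ be a stratum of dimension $d\ge1$, and let $\psi\colon\mathbb R^d\times Z\to K$ be a product chart along $X$, as in (S2). Let $g_t$ be the flow of a compactly supported smooth vector field $\xi$ on $\mathbb R^d$. Let $\chi\colon Z\to[0,1]$ be continuous and compactly supported, with $\chi(z_0)=1$. The map
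$$\psi(u,z)\mapsto\psi(g_{\chi(z)}(u),z),$$
extended by the identity, is a stratified homeomorphism, which we call a **move**. Shrinking the support of $\chi$ puts the support of the move in any given neighborhood of $\psi(\operatorname{supp}\xi\times\{z_0\})$.

If $W\subseteq K$ is open, the group generated by the moves supported in $W$ has open orbits in $W\cap X$. This gives:

$(*)$ *If a path in a stratum lies in an open set $W\subseteq K$, then a composition of moves supported in $W$ takes its initial point to its final point.*

The first lemma is a stratified relative of the theorems of Oxtoby and Ulam (1941) and Brown (1962). Like Lemma 2 of Kvalheim and Sontag (2024), it relies on moving finitely many points by an ambient isotopy.

**Lemma 1.** Let $V\subseteq K$ meet every stratum $X$ in a nonempty open subset of $X$, and let $J\subseteq V$ be compact, possibly empty. For every finite Borel measure $\nu$ and every $\delta>0$, there is a stratified homeomorphism $h$ that fixes $J$ pointwise and satisfies $\nu(K\setminus h(V))<\delta$. For a smooth manifold with boundary, stratified as in Remark 1, $h$ can be chosen to be a diffeomorphism.

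*Proof.* **Step 1 (reduction to one stratum).** Strata of dimension zero lie in $V$. Fix a stratum $X$ of dimension $d\ge1$ and a number $\delta'>0$. Let $W$ be the complement in $K$ of $J$ and of all other strata of dimension at most $d$. It is open, and $W\cap X=X\setminus J$.

It suffices to find a composition $g$ of moves supported in $W$ with $\nu(X\setminus g^{-1}(V))<\delta'$. Indeed, we can then treat the strata in order of nondecreasing dimension, replacing $V$ by $g^{-1}(V)$ each time. No step disturbs an earlier stratum.

**Step 2 (most of the mass lies in disjoint cubes).** Finitely many charts $\psi(\cdot,z_0)$ cover $X$ up to measure $\delta'/2$. In each chart, translate the dyadic grids so that all their hyperplanes are $\nu$-null. This is possible because only countably many hyperplanes in a parallel family have positive measure.

Up to a null set, every open subset of the chart is then a disjoint union of open dyadic cubes. It therefore contains finitely many disjoint closed cubes that fill it up to arbitrarily small measure. Apply this in each chart in turn, to the complement of $J$ and of the cubes already chosen. We obtain disjoint closed coordinate cubes $Q_1,\dots,Q_r\subseteq X\setminus J$ with
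$$\nu\big(X\setminus(J\cup Q_1\cup\dots\cup Q_r)\big)<\delta'.$$

**Step 3 (moving the centers into $V$).** Let $\Sigma$ be the set of centers of the cubes. If $\Sigma\not\subseteq V$, follow a path in $X$ from $V\cap X$ until it first reaches a point $z\in\Sigma\setminus V$. If this path meets the compact set $J\cup(\Sigma\cap V)$, restart it just after its last visit there. The new initial point is still in $V$, since $V\cap X$ is open in $X$.

By $(*)$, moves supported in $W\setminus(\Sigma\setminus\{z\})$ take $z$ into $V$. Repeating this gives a composition $g'$ of moves supported in $W$ with $g'(\Sigma)\subseteq V$.

**Step 4 (shrinking the cubes).** The set $g'^{-1}(V)\cap X$ is a neighborhood of $\Sigma$ in $X$. Enlarge the cubes slightly, keeping them disjoint and inside $X\setminus J$. Take inward radial vector fields cut off inside the enlarged cubes. Large multiples of these fields give moves supported in $W$ whose composition $g''$ maps each $Q_i$ into $g'^{-1}(V)$. Then $g=g'\circ g''$ maps $J\cup\bigcup_iQ_i$ into $V$, as required.

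For a smooth manifold with boundary, use smooth charts, with $Z$ a point or $[0,\infty)$, and smooth functions $\chi$. All moves are then diffeomorphisms. ∎

In Lemmas 2 and 3 we identify $K$ with a polyhedron by a compatible triangulation (S1). We write $\sigma^\circ$ for the relative interior of a simplex $\sigma$. A simplex is **principal** if it is not a proper face of another.

The next proof adapts the classical unfolding of a triangulated manifold along a spanning tree of its dual graph. Here whole vertex stars are allowed as pieces.

**Lemma 2.** If $K$ is locally embeddable in $\mathbb R^\ell$, there is an open set $V\subseteq K$ meeting every stratum such that $\mathrm{cl}(V)$ embeds in $\mathbb R^\ell$, and $V\cap M$ is contractible whenever $M$ is a component or a closed stratum.

*Proof.* Different components can be sent into disjoint balls, so assume that $K$ is connected and is not a point.

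**Step 1 (blocks).** In each closed stratum $X$ choose a point $v_X$ with a neighborhood that embeds PL in $\mathbb R^\ell$. Every stratum has some $v_X$ in its closure, so $\dim K\le\ell$. Subdivide so that the $v_X$ are vertices with disjoint closed stars.

A **block** is one of these stars, or a principal simplex containing no $v_X$. Each block is a union of principal simplices, and each principal simplex lies in exactly one block. A block $B$ is a cone with apex $a_B$ and base $L_B$. For a star these are $v_X$ and its link, and for a simplex they are its barycenter and its boundary. The set $B\setminus L_B$ is open in $K$ and meets no other block.

Each $L_B$ embeds PL in the boundary of an $\ell$-simplex. For stars this is (P2), and for simplices it follows from $\dim K\le\ell$. Coning gives a PL embedding $j_B$ of $B$ in its own copy $\Delta_B$ of the $\ell$-simplex, with $j_B^{-1}(\partial\Delta_B)=L_B$.

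**Step 2 (gates).** Let $\sigma$ be a $(d-1)$-simplex whose interior lies in an open stratum of dimension $d$. By (S3), $\sigma$ is a face of exactly two principal simplices. If these lie in different blocks $B,B'$, call $\sigma$ a **gate** between them. Then $\sigma\subseteq L_B\cap L_{B'}$, and $\sigma^\circ$ meets no third block.

The graph with blocks as vertices and gates as edges is connected. To see this, note that each principal simplex has its interior in an open stratum. By (S3), the blocks containing principal simplices of a given open stratum lie in one component of the graph. If the closures of two open strata meet, they both contain some $v_X$, so both strata have principal simplices in its star. Finally, these closures cover the connected set $K$.

Fix a spanning tree of the graph and discard all other gates.

**Step 3 (gluing).** Let $\sigma$ be a gate of dimension $d-1$ between $B$ and $B'$. In PL charts of the spheres $\partial\Delta_B$ and $\partial\Delta_{B'}$, both $j_B$ and $j_{B'}$ are affine on some open subset of $\sigma^\circ$. Choose a small $(d-1)$-simplex $D_\sigma$ in this subset. An injective affine map $\mathbb R^{d-1}\to\mathbb R^{\ell-1}$ extends to an affine automorphism of $\mathbb R^{\ell-1}$. Hence the restrictions of $j_B,j_{B'}$ to $D_\sigma=D_\sigma\times\{0\}$ extend to PL embeddings
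$$D_\sigma\times[-1,1]^{\ell-d}\to\partial\Delta_B,\qquad D_\sigma\times[-1,1]^{\ell-d}\to\partial\Delta_{B'}.$$
Make their images so small that images belonging to different gates are disjoint.

Glue the simplices $\Delta_B$ along these pairs of embeddings. The gluing follows a tree, so (P2) and induction show that the result is a PL $\ell$-ball. The set
$$U=\bigcup_B(B\setminus L_B)\cup\bigcup_\sigma D_\sigma^\circ$$
is open in $K$. The maps $j_B|_{U\cap B}$ agree on overlaps and define a continuous map from $U$ to this ball. The map is injective, because the sets $B\setminus L_B$ go into the interiors of distinct simplices and the sets $D_\sigma^\circ$ go into distinct gluing faces. So every compact subset of $U$ embeds in $\mathbb R^\ell$.

**Step 4 (choice of $V$).** Join each apex $a_B$ by a segment to the center of $D_\sigma$, for every gate $\sigma$ of $B$. The apexes and segments form a tree $\Theta\subseteq U$ that contains all $v_X$ and otherwise lies in open strata. A closed stratum $X\ne K$ is not open, so $\Theta\cap X=\{v_X\}$.

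Let $\varphi$ be a height function for $\Theta$ adapted to the closed strata (P1). Choose $t\in(0,1)$ with $\{\varphi\ge t\}\subseteq U$, and put $V=\{\varphi>t\}$. Then $V$ deformation retracts onto $\Theta$, and $V\cap X$ onto $\Theta\cap X$ for each closed stratum $X$. Since $V$ is a neighborhood of every $v_X$, it meets every stratum. ∎

We turn to part (b). The next lemma uses a generic projection, as in Whitney's embedding argument. Such a projection is locally injective along all simplices of dimension at least $2k-\ell$. The remaining simplices are too small to disconnect a stratum of dimension greater than $2k-\ell$. In a stratum of dimension exactly $2k-\ell$ we keep just one simplex, which Lemma 1 will later enlarge.

**Lemma 3.** Let $\ell\ge\max\{k,3\}$ and $O=K_{\ge2k-\ell}$. There are sets $V\subseteq C\subseteq K$ with $C$ compact, an embedding $f\colon C\to\mathbb R^\ell$, and a connected open set $\Omega\subseteq\mathbb R^\ell\setminus f(C)$ such that:

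1. $V\cap O$ is open in $K$, and $V\cap X$ is a nonempty connected open subset of $X$ for every stratum $X$;
2. for every stratum $Y$, each point of $\mathrm{cl}(C\cap Y)$ is the end of a path that otherwise lies in $V\cap Y$;
3. for each $x\in C\setminus(V\cap O)$, the point $f(x)$ is the end of a segment that otherwise lies in $\Omega$.

*Proof.* Put $m=2k-\ell$, so that $m\le k\le\ell$. If $O$ is empty, only Step 5 is needed, with $\Omega_0=\mathbb R^\ell$.

**Step 1 (a graph).** Let $P$ consist of all simplices of dimension at least $m$ whose interiors lie in strata of dimension greater than $m$, together with one $m$-simplex from each $m$-dimensional stratum. A simplex having a member of $P$ as a proper face has dimension greater than $m$, so it also belongs to $P$. Thus $W=\bigcup_{\sigma\in P}\sigma^\circ$ is an open subset of $O$.

For each stratum $X\subseteq O$, the set $W\cap X$ is nonempty and connected. This is clear if $\dim X=m$. Otherwise the omitted simplices have dimension at most $\dim X-2$, and (S3) applies. It follows that any two members of $P$ with interiors in $X$ are linked by a chain of such simplices, in which each consecutive pair consists of a simplex and one of its faces.

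Let $\Gamma\subseteq W$ be the graph whose vertices are the barycenters $b_\sigma$ of the simplices $\sigma\in P$, with an edge $[b_\sigma,b_\tau]$ whenever $\sigma$ is a proper face of $\tau$. For $\tau\in P$, the set $\Gamma\cap\tau$ is a subgraph in which every other vertex is adjacent to $b_\tau$. So it is connected.

**Step 2 (a projection).** Two simplices with a common face in $P$ have together at most
$$2(k+1)-(m+1)=\ell+1$$
vertices, so their affine span has dimension at most $\ell$. Any two edges or vertices of $\Gamma$ have affine span of dimension at most $3\le\ell$.

A generic linear map $f$ from the ambient space of the polyhedron to $\mathbb R^\ell$ is injective on each of these finitely many spans. It is therefore injective on $\Gamma$ and on the open star of each $\sigma\in P$. These open stars cover $W$.

It follows that $f$ is injective on a neighborhood of $\Gamma$. Otherwise there would be points $x_i\ne y_i$ with $f(x_i)=f(y_i)$ converging to points of $\Gamma$. Their limits would coincide, contradicting local injectivity. Fix a compact polyhedral neighborhood $D\subseteq W$ of $\Gamma$ on which $f$ is injective.

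**Step 3 (thickening in the latent space).** Take a cube in $\mathbb R^\ell$ containing $f(D)$ in its interior. In it, choose a height function $\varphi$ for $f(\Gamma)$ adapted to the boundary of the cube, to the image of the frontier of $D$, and to $f(D\cap\tau)$ for every simplex $\tau$ of $K$. Extend $\varphi$ by zero, and set
$$V_O=\{x\in D:\varphi(f(x))>\tfrac12\},\qquad C_O=\{x\in D:\varphi(f(x))\ge\tfrac12\},\qquad \Omega_0=\{\varphi<\tfrac12\}.$$
The set $V_O$ misses the frontier of $D$, so it is open in $K$. By (P1), $\Omega_0$ is homeomorphic to $\mathbb R^\ell\setminus f(\Gamma)$, which is connected because $\ell\ge3$. Each point of $\{\varphi=\frac12\}$ is the end of a segment that otherwise lies in $\Omega_0$ and in the cube.

**Step 4 (intersections with the strata).** Let $\tau\in P$. By (P1) and the injectivity of $f|_D$, the set $V_O\cap\tau$ deformation retracts onto $\Gamma\cap\tau$. It is thus a connected open subset of the manifold with boundary $\tau$, so $V_O\cap\tau^\circ$ is connected.

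If $\sigma\in P$ is a face of $\tau$, then $b_\sigma$ lies in $V_O\cap\sigma^\circ$ and in the closure of $V_O\cap\tau^\circ$. The chains from Step 1 now show that $V_O\cap X$ is nonempty and connected for every stratum $X\subseteq O$.

For a stratum $Y\subseteq O$, the set $f(D\cap Y)$ is a union of open simplices $\rho^\circ$ of the triangulation defining $\varphi$. The function $\varphi$ is not identically $\frac12$ on any simplex. Hence $\rho^\circ\cap\{\varphi\ge\frac12\}$ lies in the closure of the convex set $\rho^\circ\cap\{\varphi>\frac12\}$. Any point in the closure of a convex set is the end of a segment otherwise contained in that set. Pulling back by $f$ gives property 2 for $Y$.

**Step 5 (the remaining strata).** For each stratum $X\not\subseteq O$, choose a closed simplex $C_X$ of dimension $\dim X$ inside a top-dimensional open simplex of $X$. Put
$$C=C_O\cup\bigcup_XC_X,\qquad V=V_O\cup\bigcup_XC_X^\circ.$$
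Keep $f$ on $C_O$. Redefine it on the simplices $C_X$ so that it embeds them affinely in disjoint open balls outside the cube.

The set $\Omega=\Omega_0\setminus\bigcup_Xf(C_X)$ is connected, since an open ball minus a compact convex subset is connected. Because $\dim C_X<m\le\ell$, every point of $f(C_X)$ is reached from $\Omega$ by a normal segment. Properties 1–3 follow. ∎

The next lemma draws a thin spike out of a compact set until its tip lands on a lower stratum. No single stratified homeomorphism can do this, so we take a limit of them.

**Lemma 4.** Let $X<Y$ be strata, let $C\subseteq K$ be a compact set meeting $Y$, and let $q\in(C\cap X)\setminus\mathrm{cl}(C\cap Y)$. There are a point $p$ in the frontier of $C\cap Y$ relative to $Y$ and a continuous map $e\colon C\to K$ with $e(p)=e(q)=q$, such that on each compact subset of $C\setminus\{p\}$ the map $e$ agrees with a stratified homeomorphism. In particular, $e$ is injective on $C\setminus\{p\}$.

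*Proof.* Write $N_r(x)$ for the open ball in $K$ of radius $r$ about $x$. By (S1) and the connectedness of $Y$, there is a path $\gamma\colon[0,1]\to K$ with $\gamma(0)\in C$, $\gamma([0,1))\subseteq Y$ and $\gamma(1)=q$.

**Step 1 (the iteration).** Start with $h_0=\mathrm{id}$. Suppose that $h_i$ is a stratified homeomorphism fixing $q$, and that $h_i(C)$ meets $\gamma([0,1))$. Since $q\notin\mathrm{cl}(h_i(C)\cap Y)$, there is a largest $t_i\in[0,1)$ with $\gamma(t_i)\in h_i(C)$. By maximality, the point $x_i=h_i^{-1}(\gamma(t_i))$ lies in the frontier of $C\cap Y$ relative to $Y$.

Choose $r_i>0$ with
$$h_i(N_{3r_i}(x_i))\subseteq N_{2^{-i}}(\gamma(t_i)). \tag{2}$$
For $i\ge1$, require also that $r_i\le r_{i-1}/2$. For $i=0$, require that $N_{3r_0}(x_0)$ miss the closed set $\mathrm{cl}(Y)\setminus Y$.

Put $t_i'=(1+t_i)/2$. The set $\gamma([t_i,t_i'])$ meets $h_i(C)$ only at $h_i(x_i)$. So it has an open neighborhood $W_i$, contained in its $2^{-i}$-neighborhood, that misses both $q$ and the compact set $h_i(C\setminus N_{r_i}(x_i))$. By $(*)$, a stratified homeomorphism $g_i$ supported in $W_i$ takes $\gamma(t_i)$ to $\gamma(t_i')$. Set $h_{i+1}=g_i\circ h_i$.

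**Step 2 (the limit).** We have $t_{i+1}\ge t_i'$, so $t_i\to1$. Also $h_{i+1}=h_i$ on $C\setminus N_{r_i}(x_i)$. Since $\gamma(t_{i+1})\notin h_i(C)$, this forces $x_{i+1}\in N_{r_i}(x_i)$.

Hence $x_i$ converges to a point $p\in C$ with $\|p-x_i\|\le2r_i$. The choice of $r_0$ gives $p\in Y$, so $p$ lies in the stated frontier. For $j\ge i$ we have $N_{r_j}(x_j)\subseteq N_{3r_i}(p)$, and therefore $h_j=h_i$ on $C\setminus N_{3r_i}(p)$.

Define $e=\lim_ih_i$ on $C\setminus\{p\}$, and $e(p)=q$. Only continuity at $p$ remains to be checked.

**Step 3 (continuity at $p$).** Let $\rho_i=2^{-i}+\max_{t\ge t_i}\|\gamma(t)-q\|$, which tends to zero. For all $j\ge i$, the ball $N_{\rho_i}(q)$ contains $W_j$, so it is preserved by $g_j$. By (2), it also contains $h_i(N_{r_i}(p))$. Thus $e(C\cap N_{r_i}(p))\subseteq N_{\rho_i}(q)$. ∎

**Lemma 5.** Let $\ell\ge\max\{k,3\}$. There is a set $U\subseteq K$ whose closure embeds in $\mathbb R^\ell$, such that $U\cap K_{\ge2k-\ell}$ is open, $U\cap X$ is nonempty and open in $X$ for each stratum $X$, and $U\cap A$ is path connected for each connected union $A$ of strata.

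*Proof.* Take $O,V,C,f,\Omega$ from Lemma 3, and choose $q_X\in V\cap X$ for every stratum $X$.

**Step 1 (joining the pieces in $K$).** We construct a continuous map $E\colon C\to K$ and a finite set $\Pi\subseteq C\setminus V$ with the following properties.

- (i) $E$ is injective on $C\setminus\Pi$, and near each point of $C\setminus\Pi$ it agrees with a stratified homeomorphism.
- (ii) Each $p\in\Pi$ satisfies $E(p)=E(q_X)$ for some stratum $X\not\subseteq O$.
- (iii) For all strata $X<Y$, some $p\in\mathrm{cl}(C\cap Y)$ satisfies $E(p)=E(q_X)$.

Start with the inclusion map and $\Pi=\varnothing$. Then (i) and (ii) hold. Property (iii) holds for pairs with $X\subseteq O$, with $p=q_X$, because $V\cap O$ is open. Once (iii) holds for a pair, composing $E$ with a further map preserves it. We treat the remaining pairs one at a time.

Let $X<Y$ with $X\not\subseteq O$, and put $q=E(q_X)\in X$. By (i) and (ii),
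$$E(C)\cap Y=E((C\setminus\Pi)\cap Y).$$
If $q$ is in the closure of this set, then $q\in E(\mathrm{cl}(C\cap Y))$ by compactness, and (iii) already holds for the pair.

Otherwise apply Lemma 4 to $E(C)$ and $q$, obtaining a frontier point $p'$ and a map $e$. By (i), the set $E(V)\cap Y$ is open in $Y$, so $p'\notin E(V)$. By (ii), $p'\notin E(\Pi)$ either. Hence $p'$ has exactly one preimage $p$ under $E$, and $p\in(C\cap Y)\setminus V$. Replace $E$ by $e\circ E$ and $\Pi$ by $\Pi\cup\{p\}$. This preserves (i) and (ii) and gives (iii) for the pair.

**Step 2 (the good set).** Put $U=E(V)$. By (i) and property 1 of Lemma 3, $U\cap O$ is open, and $U\cap X=E(V\cap X)$ is nonempty, open in $X$ and path connected.

By (iii) and property 2, for each $X<Y$ a path in $U\cap(X\cup Y)$ joins $U\cap Y$ to $U\cap X$. Any two strata in a connected union $A$ are linked by a chain of strata of $A$ in which consecutive members are comparable under $<$. So $U\cap A$ is path connected.

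**Step 3 (joining the pieces in $\mathbb R^\ell$).** The fibers of $E$ with more than one point are finitely many disjoint finite sets $\Phi_1,\dots,\Phi_r$. By (ii), they lie in $C\setminus(V\cap O)$.

By property 3, disjoint short segments lead from the points of the sets $f(\Phi_i)$ into $\Omega$. For each $i$, join the free ends of its segments to a common point by polygonal paths in the connected open set $\Omega$. Since $\ell\ge3$, general position makes the results disjoint polygonal trees $T_i$, with $T_i\cap f(C)=f(\Phi_i)$.

Let $\kappa\colon\mathbb R^\ell\to\mathbb R^\ell$ collapse exactly these trees, as in (P3). Then $\kappa\circ f$ and $E$ have the same fibers. Since $E\colon C\to E(C)$ is a quotient map, $\kappa\circ f$ induces a continuous injection of the compact set $E(C)\supseteq\mathrm{cl}(U)$ into $\mathbb R^\ell$. ∎

We can now prove the main theorem.

*Proof of Theorem 1.* Let $V$ be the set from Lemma 2 in case (a), or from Lemma 5 in case (b). Let $j\colon\mathrm{cl}(V)\to\mathbb R^\ell$ be an embedding.

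Add to $\nu$ an atom of mass $\delta$ at each point of $S$, and apply Lemma 1 to the resulting measure. The set $K_0=K\setminus h(V)$ then misses $S$ and satisfies $\nu(K_0)<\delta$. Since $h$ is a stratified homeomorphism, $K_0$ has the topological properties stated in (a) or (b).

By the Tietze theorem, the embedding $j\circ h^{-1}$ of the compact set $h(\mathrm{cl}(V))$ extends to a continuous map $\tilde F\colon\mathbb R^n\to\mathbb R^\ell$, and its inverse extends to a continuous map $\tilde G\colon\mathbb R^\ell\to\mathbb R^n$. Thus $\tilde G\circ\tilde F=\mathrm{id}$ on $K\setminus K_0$.

Given $\varepsilon>0$, choose $G\in\mathcal F^{\ell,n}$ within $\varepsilon/3$ of $\tilde G$ on the closed $1$-neighborhood of $\tilde F(K)$. Then choose $F\in\mathcal F^{n,\ell}$ so close to $\tilde F$ on $K$ that $F(K)$ lies in this neighborhood and $\|\tilde G\circ F-\tilde G\circ\tilde F\|\le\varepsilon/3$ on $K$. These maps satisfy (1). ∎

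**Remark 4.** In case (a), the good sets can be chosen to form an exhaustion, as they do for manifolds in Kvalheim and Sontag (2025, Thm 3). In Step 4 of Lemma 2, take $1>t_1>t_2>\dots>t$ and $V_i=\{\varphi>t_i\}$. Obtain $h_1$ for $V_1$ as in the proof above. Given $h_i$, apply Lemma 1 to $h_i(V_{i+1})$ with $J=h_i(\mathrm{cl}(V_i))$ and $\delta=1/i$, and compose the result with $h_i$ to get $h_{i+1}$. The good sets $U_i=h_i(V_i)$ satisfy $\mathrm{cl}(U_i)\subseteq U_{i+1}$ and $\nu(K\setminus\bigcup_iU_i)=0$.

**Corollary 1.** Let $M\subseteq\mathbb R^n$ be a compact connected smooth $k$-dimensional submanifold with boundary, and let $\nu,\delta,S$ be as in Theorem 1. There are a closed set $K_0\subseteq M\setminus S$ with $\nu(K_0)<\delta$ and smooth maps $\tilde F\colon\mathbb R^n\to\mathbb R^k$, $\tilde G\colon\mathbb R^k\to\mathbb R^n$ with $\tilde G\circ\tilde F=\mathrm{id}$ on $M\setminus K_0$, such that $M\setminus K_0$ is contractible and meets each component of $\partial M$ in an open disc.

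*Proof.* Kvalheim and Sontag (2025, Thm 3) provide, for any finite subset of $M$, a contractible open set $U\subseteq M$ containing it and smooth maps $F_0\colon\mathbb R^n\to\mathbb R^k$, $G_0\colon\mathbb R^k\to\mathbb R^n$ with $G_0\circ F_0=\mathrm{id}$ on $U$. Choose $U$ to meet every boundary component.

Let $V$ consist of $U\setminus\partial M$ and one open disc of $U\cap\partial M$ in each boundary component. Then $V$ is open in $M$. It is contractible, because $U$ and $V$ are manifolds with boundary having the same interior.

Apply the smooth case of Lemma 1, with atoms added at $S$ as before, and put $K_0=M\setminus h(V)$. Extend $h$ and $h^{-1}$ to smooth maps $H,H'\colon\mathbb R^n\to\mathbb R^n$. Take $\tilde F=F_0\circ H'$ and $\tilde G=H\circ G_0$. ∎

## 3 Illustration

Let $\Upsilon\subseteq\mathbb R^3$ be the **triod**, the union of the segments from the origin to the three standard basis vectors. We stratify it by its four vertices and three open edges, and we give products the product stratification.

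**Crossing circles.** Let $K\subseteq\mathbb R^3$ be the union of two great circles of the unit sphere. Its strata are two crossing points and four open half circles, and it is locally embeddable in $\mathbb R^2$. To realize part (a), delete a short closed arc of small measure, avoiding $S$, from three of the half circles. What remains is a tree whose closure embeds in the plane. No closed $K_0$ avoiding a crossing works with $\ell=1$, because every neighborhood of the crossing contains a triod (see the proof of Theorem 2).

**Three sheets.** Let $K=\mathbb S^2\times\Upsilon$, which consists of three solid shells joined along a central sphere. With $\ell=3$, the construction for part (b) takes a disc from the central sphere and a solid piece from each shell. Each solid piece touches that disc at a single point, and touches a disc in its outer sphere in the same way. Lemma 1 then stretches these pieces over most of each of the seven strata. With $\ell=4$ the good set can be open in $K$. Theorem 2 shows that for $\ell=3$ an open good set must miss the central sphere entirely.

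**Low-rank matrices.** Let $K\subseteq\mathbb R^{100}$ be the set of $10\times10$ matrices of Frobenius norm one and rank at most two, stratified by rank. The strata have dimensions $18$ and $35$. With $35$ latent coordinates, part (b) reconstructs most matrices of each rank exactly. Any two reconstructed matrices of the same rank are joined by a path of reconstructed matrices of that rank. With $52$ latent coordinates, the reconstructed matrices can also be made to form an open subset of $K$.

## 4 The latent dimensions in Theorem 1 cannot be lowered

One might hope to make $K_0$ closed in part (b) without enlarging the latent space. The following bound rules this out. It is a quantitative form of the classical fact that $\Upsilon^c\times[0,1]^s$ does not embed in $\mathbb R^{2c+s-1}$, which goes back to van Kampen (see M. Skopenkov, 2003). The use of the Borsuk–Ulam theorem for products of triods is also known (A. Skopenkov, 2007).

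**Theorem 2.** Let $0\le s\le k$, let $K=\mathbb S^s\times\Upsilon^{k-s}\subseteq\mathbb R^n$ with $n=s+1+3(k-s)$, and let $\ell<2k-s$. For every $x\in\mathbb S^s\times\{0\}$, every $r\in(0,1]$, and all continuous maps $F\colon\mathbb R^n\to\mathbb R^\ell$, $G\colon\mathbb R^\ell\to\mathbb R^n$,
$$\sup_{y\in K,\ \|y-x\|<r}\|G(F(y))-y\|\ge r/3.$$

*Proof.* On the plane $H=\{u\in\mathbb R^3:u_1+u_2+u_3=0\}$, define a continuous map $a\colon H\to\mathbb R^3$ by
$$a(u)_i=\max\Big\{0,\ u_i-\max_{j\ne i}u_j\Big\}.$$
Let $\alpha$ be the gap between the largest and middle coordinates of $u$, and $\beta$ the gap between the middle and smallest. Then $a(u)=\alpha e_i$ and $a(-u)=\beta e_j$ for some $i\ne j$. Since $3\|u\|^2=\alpha^2+\beta^2+(\alpha+\beta)^2$, we get
$$\|a(u)\|^2\le\tfrac32\|u\|^2,\qquad \|a(u)-a(-u)\|^2=\alpha^2+\beta^2\ge\|u\|^2. \tag{3}$$

Write $x=(x',0)$ and put $\rho=2r/3$. The space $(x')^\perp\times H^{k-s}$ has dimension $2k-s$. On its sphere of radius $\rho$, define
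$$\Psi(w,u^1,\dots,u^{k-s})=\Big(\sqrt{1-\|w\|^2}\,x'+w,\ a(u^1),\dots,a(u^{k-s})\Big).$$
The squared distance from the first component to $x'$ is at most $\|w\|^2+\|w\|^4\le\frac32\|w\|^2$. Together with (3), this shows that $\Psi$ takes values in $K$ and that
$$\|\Psi(z)-x\|^2\le\tfrac32\rho^2<r^2,\qquad \|\Psi(z)-\Psi(-z)\|\ge\rho.$$

The sphere has dimension at least $\ell$, so (E1) gives a point $z$ with $F(\Psi(z))=F(\Psi(-z))$. The two points $\Psi(\pm z)$ have the same reconstruction. One of them therefore has error at least $\rho/2=r/3$. ∎

For $k\le\ell<2k$, take $s=2k-\ell-1$ and $S=\{x\}$. Theorem 2 then shows that $K_{\ge2k-\ell}$ cannot be replaced by $K_{\ge2k-\ell-1}$ in part (b), even if connectedness and the bound on measure are given up. The case $s=k$ shows that $\ell\ge k$ is needed, as proved by Kvalheim and Sontag (2025, Thm 1).

**Remark 5.** The condition $\ell\ge3$ is needed as well. For $k\in\{1,2\}$, let $K\subseteq\mathbb R^5$ be the $k$-skeleton of the standard $4$-simplex, stratified by open faces, and let $S$ be its vertex set. Each closed edge is a connected union of strata. If $K_0$ misses $S$ and disconnects no closed edge, it misses the whole $1$-skeleton. For $\ell\le2$, (E2) shows that every encoder identifies two points on disjoint edges. Such points are at distance at least $1$, so (1) fails for $\varepsilon\le\frac12$.

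We can now determine the cost of keeping $K_0$ closed. For $k\ge1$ and $0\le s\le k$, let $\ell(k,s)$ be the least $\ell$ with the following property. For every compact Whitney stratified $K$ whose strata have dimensions in $[s,k]$, and all $\nu,\delta,S$, there is a *closed* set $K_0\subseteq K\setminus S$ that has $\nu(K_0)<\delta$, disconnects no connected union of strata, and allows (1) for every $\varepsilon>0$.

**Corollary 2.** We have $\ell(1,0)=3$, and $\ell(k,s)=2k-s$ in all other cases.

*Proof.* The lower bounds are Theorem 2 and Remark 5. Theorem 1(b) gives $\ell(k,s)\le\max\{2k-s,3\}$. This leaves only the cases $s=k\le2$. There $K$ is a disjoint union of closed $k$-manifolds, each a single stratum, and Theorem 1(a) applies with $\ell=k$. ∎

Corollary 2 concerns the worst $K$. For an individual $K$, the hypothesis of part (a) is necessary as well as sufficient whenever $2\ell\ge3(k+1)$.

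**Theorem 3.** Let $K$ be as in Theorem 1, and let $2\ell\ge3(k+1)$. Suppose that each $x\in K$ lies outside some closed set $K_0$ for which (1) can be achieved for every $\varepsilon>0$. Then $K$ is locally embeddable in $\mathbb R^\ell$.

*Proof.* Fix a compatible triangulation and a point $x$. After subdivision, a subcomplex $Q\subseteq K\setminus K_0$ is a neighborhood of $x$. Choose $\varepsilon$ so that any two disjoint simplices of $Q$ are more than $2\varepsilon$ apart in $\mathbb R^n$.

If $F,G$ satisfy (1), then $F(y)\ne F(y')$ whenever $y,y'$ lie in disjoint simplices of $Q$. The map
$$(y,y')\mapsto\frac{F(y)-F(y')}{\|F(y)-F(y')\|}$$
therefore satisfies the hypothesis of Weber's theorem (E3). So $Q$ embeds PL in $\mathbb R^\ell$. ∎

**Remark 6.** Local embeddability does not give a closed $K_0$ with the connectedness property of part (b). Let $K$ be a closed nonorientable $k$-manifold, stratified by a smooth triangulation, and let $S$ be the vertex set. Then $K$ is locally embeddable in $\mathbb R^k$. Suppose such a $K_0$ existed for $\ell=k$. As in Remark 5, the open good set would contain the $1$-skeleton, and hence an orientation-reversing loop $c$.

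For small $r$, and then small $\varepsilon$, inequality (1) makes
$$v\mapsto F(\exp_{c(t)}(rv))-F(\exp_{c(t)}(-rv))$$
nonzero on all unit tangent vectors along $c$. Normalizing gives a continuous family of odd maps between $(k-1)$-spheres. Their degree is nonzero by (E1) and is constant as an orientation is transported along $c$. It must also change sign after one circuit, which is a contradiction.

## 5 Discussion

Theorem 1 is our representation result, and Corollary 2 describes its limits. For $k\ge3$, singularities do not increase the latent dimension needed to reconstruct most of every stratum while keeping all incidences between strata. Extra coordinates are needed only if reconstruction must also succeed on full neighborhoods of singular points. In the worst case, their number is the codimension $k-s$ of the smallest stratum. These statements cover compact real algebraic varieties and compact subanalytic sets, the applications proposed by Kvalheim and Sontag (2024, §5).

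Batson et al. (2021) drew attention to topological obstructions to autoencoding. The closest positive results are Kvalheim and Sontag (2024, Thm 1) and Kvalheim and Sontag (2025, Thm 3). Both concern smooth manifolds and absolutely continuous measures, and neither asserts connectedness inside the boundary. Their good sets come from the basin of attraction of a gradient flow. We keep their final steps of extension and approximation, but construct the good set differently.

For topological manifolds, cells of full measure are classical: the theorems of Brown (1962) and Oxtoby and Ulam (1941) provide them for a wide class of measures (see Alpern and Prasad, 2000, Ch. 9). So the use of singular measures on a manifold is not in itself a new idea. Our contributions are the local criterion in part (a), the simultaneous control of all strata in part (b), and the exact latent dimensions. Other approaches change the model. Schonsheck et al. (2019) use several latent charts, and Martinez et al. (2026) study generative models for distributions near unions of intersecting manifolds.

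Our results concern existence only. They give no bound on network size and no guarantee that training finds the maps. On singular sets, the exact encoder and decoder are only claimed to be continuous.

Two topological questions remain. When $2\ell<3(k+1)$, we do not know whether arbitrarily accurate local autoencoders can always be assembled into ones satisfying (1) on a large connected open set. Also, Remark 6 shows that for an individual $K$, the least latent dimension allowing a closed $K_0$ that disconnects no connected union of strata depends on global information. It would be useful to express this dimension in terms of computable invariants.

## A Appendix: Review of the topological results used

### A.1 Stratified sets

A **compact Whitney stratified set** is a compact set $K\subseteq\mathbb R^n$ partitioned into finitely many connected smooth submanifolds, its **strata**, subject to two conditions.

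- The closure of each stratum $Y$ is the union of $Y$ and some strata $X$ of smaller dimension. We then write $X<Y$.
- Suppose that $X<Y$, and that $x_i\in X$ and $y_i\in Y$ converge to the same point of $X$. If the lines through $x_i,y_i$ converge and the tangent spaces $T_{y_i}Y$ converge, then the limit direction lies in the limit space.

A stratum is closed exactly when it is minimal for $<$, and open in $K$ exactly when it is maximal. Compact polyhedra, semialgebraic sets and subanalytic sets all admit such stratifications (Goresky and MacPherson, 1988, Part I, Ch. 1).

**(S1) Triangulation.** $K$ is homeomorphic to a finite simplicial complex in such a way that each stratum is a union of open simplices (Goresky, 1978; Verona, 1984). We call such a triangulation **compatible**. No smoothness of the homeomorphism is used.

**(S2) Local triviality.** Each point of a $d$-dimensional stratum $X$ has an open neighborhood $N\subseteq K$ with a homeomorphism $\psi\colon\mathbb R^d\times Z\to N$. Here $Z$ is a locally compact metrizable space with a base point $z_0$, we have $\psi(\mathbb R^d\times\{z_0\})=N\cap X$, and each set $\psi(\mathbb R^d\times\{z\})$ lies in one stratum (Mather, 2012; Goresky and MacPherson, 1988, Part I, §1.4).

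**(S3) Simplices in a stratum.** A connected $d$-manifold is not disconnected by a closed subset of dimension at most $d-2$ (Hurewicz and Wallman, 1941, Ch. IV). In an open stratum of dimension $d$, each $(d-1)$-simplex is a face of exactly two $d$-simplices, by local homology, and these are principal. Hence any two $d$-simplices of an open stratum are joined by a chain of $d$-simplices adjacent across $(d-1)$-simplices of that stratum.

### A.2 Piecewise linear topology

For the PL facts below, see Rourke and Sanderson (1972, Chs. 2–3).

**(P1) Height functions.** Let $\Gamma,R_1,\dots,R_j$ be compact subpolyhedra of a compact polyhedron $R$. Triangulate $R$ so that all of them are subcomplexes, and subdivide barycentrically. Let $\varphi\colon R\to[0,1]$ be affine on simplices, with value $1$ at the vertices in $\Gamma$ and $0$ at all other vertices. We call $\varphi$ a **height function for $\Gamma$ adapted to the $R_i$**.

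We have $\varphi^{-1}(1)=\Gamma$, and $\varphi$ vanishes on each $R_i$ disjoint from $\Gamma$. A simplex on which $\varphi$ is not constant is the join of its faces $\{\varphi=0\}$ and $\{\varphi=1\}$. Sliding along the join segments gives two facts for $0<t<1$:

- $\{\varphi>t\}$ deformation retracts onto $\Gamma$ by a homotopy that keeps points of each $R_i$ in $R_i$;
- $\{\varphi<t\}$ is homeomorphic to $R\setminus\Gamma$ by a map fixing $\{\varphi=0\}$.

**(P2) Links and balls.** Up to PL homeomorphism, the link of a point does not depend on the triangulation. So if a neighborhood of a vertex embeds PL in $\mathbb R^\ell$, its link embeds PL in the boundary of an $\ell$-simplex. Two PL $\ell$-balls glued by a PL homeomorphism between $(\ell-1)$-balls in their boundaries form a PL $\ell$-ball.

**(P3) Collapsing trees.** Given finitely many disjoint finite polygonal trees in $\mathbb R^\ell$, there is a continuous map $\mathbb R^\ell\to\mathbb R^\ell$ that identifies two distinct points exactly when they lie in the same tree. Indeed, regular neighborhoods of a tree are balls, so each tree is cellular. A cellular subset of the interior of a ball is the only nontrivial fiber of some map of the ball onto itself that fixes the boundary (Brown, 1960). Apply this in disjoint ball neighborhoods of the trees.

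### A.3 Embedding obstructions

**(E1) Borsuk–Ulam.** If $d\ge\ell$, every continuous map $\mathbb S^d\to\mathbb R^\ell$ identifies a pair of antipodal points. Every continuous odd map $\mathbb S^d\to\mathbb S^d$ has odd degree (Hatcher, 2002, §2.B).

**(E2) Van Kampen–Flores.** Every continuous map from the $1$-skeleton of the $4$-simplex to $\mathbb R^2$ identifies two points lying on disjoint edges (Matoušek, 2003, Ch. 5).

**(E3) Weber's theorem.** Let $Q$ be a finite simplicial complex of dimension at most $k$, and let $2\ell\ge3(k+1)$. Let $\widetilde Q$ be the union of the products $\sigma\times\tau$ over all pairs of disjoint simplices of $Q$. If some continuous map $\omega\colon\widetilde Q\to\mathbb S^{\ell-1}$ satisfies $\omega(y',y)=-\omega(y,y')$, then $Q$ embeds PL in $\mathbb R^\ell$ (Weber, 1967; see also A. Skopenkov, 2007).
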